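# A Linearly Convergent Method for Strongly Monotone Complementarity Problems That Uses Only Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a complementarity problem in $\Re^n$ with a strongly monotone Lipschitz map can be solved at a global linear rate when only the signs of the components of the map are observed. Given bounds on the condition number $\kappa$ and on the initial error, our deterministic method halves the error bound every $(2\kappa)^{O(\log 2\kappa)}\log 2n$ evaluations. For monotone Lipschitz problems on a box, the underlying iteration attains a relative gap $\varepsilon$ in $2^{O(\log^2(1/\varepsilon))}$ evaluations, in every dimension. We also construct strongly monotone problems with $\log\kappa=O(n^4)$ on which every sign method, even a randomized one, needs about $2^n$ evaluations to reduce the error bound by a factor $\kappa$. Polynomially many exact values suffice on the same problems.

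**Keywords:** complementarity problems, derivative-free methods, sign information, linear convergence, lower bounds

## 1. Introduction

Given $F:\Re^n_+\to\Re^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

We consider maps that satisfy

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\| \tag{2}$$

on their domain. Such a map is monotone if $\mu\ge0$ and strongly monotone if $\mu>0$. In the latter case (1) has a unique solution $x^*$, and $\kappa$ will denote an upper bound on $L/\mu$. Differentiability is not assumed.

Mangasarian and Solodov [12] proved that a descent method for the implicit Lagrangian converges linearly on smooth strongly monotone problems without using derivatives of $F$. Similar results hold for other merit functions [3, 16]. Methods of extragradient type halve the error with $O(\kappa)$ values of $F$, up to an initial cost [13].

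These methods all use the magnitudes of the components $F_i(x)$, although problem (1) depends only on their signs. Multiplying each $F_i$ by its own positive function leaves the problem unchanged and usually destroys (2). Even constant multipliers lead out of the monotone class, into the class of uniform P-functions that [12] asks about. A method that is insensitive to all such changes can use nothing but $\operatorname{sign}F(x)$.

We therefore ask whether the values of $F$ can be dispensed with, as its derivatives were in [12]. Signs are what is available when markets report only the direction of excess demand. They also survive any componentwise relative error smaller than one.

When $F$ is a gradient, steps along $-\operatorname{sign}F$ can be analyzed through the potential; see, for example, [2]. Much less is known otherwise. Simplicial methods with integer labels [14] can work with signs, but their general bounds are exponential in $n$. On a box, Hammond's generalized fictitious play [6] also uses only signs. Convergence results exist for it in continuous time [8] and in discrete time [9]. However, fictitious play for matrix games can converge as slowly as $t^{-1/n}$ under adversarial tie-breaking [4]. We know of no published bound for sign methods on monotone problems that is logarithmic in the dimension.

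We prove three results, in which an *evaluation* returns one vector of $n$ signs.

* For a monotone Lipschitz map on a box, a relative gap $\varepsilon$ is reached in $2^{O(\log^2(1/\varepsilon))}$ evaluations, independently of $n$ (Theorem 2).
* For a strongly monotone Lipschitz NCP with known bounds on $L/\mu$ and on the initial error, the convergence is globally linear. Each halving of the error bound costs $(2\kappa)^{O(\log2\kappa)}\log 2n$ evaluations (Theorem 3).
* No sign method has a cost polynomial in $n$, $\log\kappa$ and the number of correct digits, although the ellipsoid method [11] achieves this with exact values. The obstruction persists when each component is supplied to any fixed relative precision (Theorem 4).

Our iteration takes a sign step from a power-law average of all earlier iterates. It is a standard discretization [10] of a fractional evolution equation of very small order; fractional equations with accretive operators are studied in [5]. The analysis adds up the monotonicity inequalities over all pairs of iterates, in the manner of the multipliers of control theory [15, 17]. The new point is that, for suitable weights, the harmful part of this sum is a small multiple of the Hilbert transform of the sequence of steps. That sequence is bounded, so its transform is rarely large. We use the following sharp form of M. Riesz's inequality.

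**THEOREM 1** *(See [1].) For $2\le p<\infty$, the operator $(Ha)_t=\frac1\pi\sum_{j\ne0}a_{t-j}/j$ has norm $\cot(\pi/2p)\le 2p/\pi$ on $\ell^p(\mathbb Z)$.*

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $(a)_+=\max\{a,0\}$. Signs are taken componentwise, with $\operatorname{sign}0=0$. Superscripts index vectors, subscripts index components, and $u_J$ is the subvector of $u$ with indices in $J$. The projection onto $X$ is $P_X$. The letter $C$ stands for absolute constants.

## 2. Sign Method and Its Convergence

For $0<\gamma<1$, define $p_j(\gamma)$ by $1-(1-z)^\gamma=\sum_{j\ge1}p_j(\gamma)z^j$. These numbers are positive and sum to one. Comparing coefficients in $(1-z)^{\gamma-1}$ gives

$$\sum_{j\ge m}p_j(\gamma)=\prod_{j=1}^{m-1}\Big(1-\frac\gamma j\Big)\le m^{-\gamma}. \tag{3}$$

All parameters are derived from one positive integer $k$:

$$h=2^{-k},\qquad \beta=\frac1{128k},\qquad p_j=p_j(2\beta),\qquad T_0=(8/h)^{1/\beta},\qquad T=\frac{8T_0}{h^6}=2^{128k^2+390k+3}.$$

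We begin with a statement about scalar sequences. It says that a single symmetric combination of differences of iterates nearly recovers the steps, whatever the steps are.

**LEMMA 1** *There are numbers $q_j=q_{-j}\ge0$ and $B_0\in[3/4,1]$, depending only on $k$, with the following property. Let $\sigma_t\in[-1,1]$ vanish for $t\notin\{1,\dots,T\}$. Let $u_t=0$ for $t\le0$ and*

$$u_t=\sum_{j\ge1}p_ju_{t-j}-\sigma_t\qquad(t\ge1).$$

*If $|u_t-u_s|\le1/h$ for all $s,t$, then the numbers $e_t:=B_0\sigma_t+\sum_{s=1}^Tq_{t-s}(u_t-u_s)$ satisfy*

$$\sum_{t=1}^T\big(|e_t|-\tfrac12\big)_+^2\le4h^4T .$$

**Proof:** Let $S_m$ be the simple symmetric random walk on $\mathbb Z$ started at zero, and put

$$q_j:=2^\beta\sum_{m\ge1}p_m(\beta)\Pr(S_m=j).$$

The characteristic function of $S_m$ is $\cos^m\theta$, so

$$\sum_jq_j(1-e^{\mathrm ij\theta})=2^\beta(1-\cos\theta)^\beta=|1-e^{\mathrm i\theta}|^{2\beta}. \tag{4}$$

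Since $|S_m|\le m$, inequality (3) gives

$$\sum_{|j|\ge m}q_j\le2m^{-\beta}\qquad(m\ge1). \tag{5}$$

The generating function of $u$ is $-(1-z)^{-2\beta}\sum_t\sigma_tz^t$. Its coefficients are square summable because $2\beta<1/2$. For $0<\theta<2\pi$ we have

$$|1-e^{\mathrm i\theta}|^{2\beta}(1-e^{\mathrm i\theta})^{-2\beta}=e^{\mathrm i\beta(\pi-\theta)},$$

and the Fourier coefficients of this function are

$$B_j=\frac{\sin\pi\beta}{\pi(j+\beta)}.$$

In particular, $3/4\le B_0\le1$. By (4),

$$\sum_{s\in\mathbb Z}q_{t-s}(u_t-u_s)=-\sum_jB_j\sigma_{t-j}.$$

Hence $e_t=-e'_t-e''_t$, where

$$e'_t:=\sum_{j\ne0}B_j\sigma_{t-j},\qquad e''_t:=\sum_{s\notin\{1,\dots,T\}}q_{t-s}(u_t-u_s).$$

On $j\neq0$, the kernels $1/(\pi(j+\beta))$ and $1/(\pi j)$ differ in $\ell^1$ by

$$\frac1\pi\sum_{j\ge1}\frac{2\beta}{j^2-\beta^2}\le1 .$$

Theorem 1 with $p=4k$ therefore yields

$$\|e'\|_{\ell^p}\le\pi\beta\,(2p/\pi+1)\,\|\sigma\|_{\ell^p}\le4\beta p\,T^{1/p}=\tfrac18T^{1/p}.$$

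Using $(a-\frac14)_+^2\le4^{p}a^p$ for $a\ge0$, we obtain

$$\sum_t\big(|e'_t|-\tfrac14\big)_+^2\le2^{-p}T=h^4T. \tag{6}$$

By (5), $|e''_t|\le(2/h)\min\{t,T+1-t\}^{-\beta}$ for $1\le t\le T$. This bound never exceeds $2/h$, and it exceeds $1/4$ for at most $2T_0$ indices. Thus

$$\sum_{t=1}^T\big(|e''_t|-\tfrac14\big)_+^2\le8T_0/h^2=h^4T. \tag{7}$$

The assertion follows from (6), (7) and the triangle inequality. □

Let $X=\prod_i[l_i,l_i+b_i]$ be a box with widths $b_i>0$, and let $R=\|b\|$ be its diameter.

**ALGORITHM 1** *Choose $x^0\in X$ and $k$, and put $x^t=x^0$ for $t<0$. For $t=1,\dots,T$, compute*

$$y^t=\sum_{j\ge1}p_jx^{t-j},\qquad s^t=\operatorname{sign}F(y^t),\qquad x^t=P_X\big(y^t-h\,\mathrm{diag}(b)\,s^t\big).$$

*Return $\bar x=\frac1T\sum_{t=1}^Tx^t$.*

The series defining $y^t$ is a convex combination of $x^0,\dots,x^{t-1}$. So $F$ is evaluated only in $X$, and $\|x^t-y^t\|\le hR$.

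For $G:X\to\Re^n$, define

$$\operatorname{gap}_G(x):=\max_{z\in X}\langle G(x),x-z\rangle .$$

This function is nonnegative on $X$. Its zeros are, by definition, the solutions of the box-constrained complementarity problem for $G$. The next lemma allows $G$ to differ from the map whose signs are observed, which will let us remove all dependence on the size of $F(x^*)$.

**LEMMA 2** *Consider a run of Algorithm 1. Let $G$ be any monotone $L$-Lipschitz map with $\|G\|\le M$ on $X$, and let*

$$E:=\frac1T\sum b_i|G_i(y^t)|,$$

*where the sum is over the pairs $(t,i)$ with $s_i^t\ne\operatorname{sign}G_i(y^t)$. Then*

$$\frac1T\sum_{t=1}^T\operatorname{gap}_G(x^t)\le8E+16hLR^2+8h^2MR .$$

**Proof:** Put $\sigma_i^t:=(y_i^t-x_i^t)/(hb_i)\in[-1,1]$. Define $\nu_i^t:=-G_i(y^t)$ if $s_i^t=\operatorname{sign}G_i(y^t)$ and $\sigma_i^t\ne s_i^t$, and $\nu_i^t:=0$ otherwise. In the first case the projection is active in coordinate $i$. Hence $\nu^t$ lies in the normal cone to $X$ at $x^t$.

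Let

$$v^t:=G(x^t)+\nu^t,\qquad W:=\frac1T\sum_{t,i}b_i|v_i^t| .$$

For $z\in X$ we have

$$\langle G(x^t),x^t-z\rangle\le\langle v^t,x^t-z\rangle\le\sum_ib_i|v^t_i|,$$

so it suffices to bound $W$.

The vector $\tilde v^t:=G(y^t)+\nu^t$ satisfies $\|\tilde v^t\|\le M$ and $\|v^t-\tilde v^t\|\le hLR$. The difference $|\tilde v_i^t|-\sigma_i^t\tilde v_i^t$ vanishes when $s_i^t=\operatorname{sign}G_i(y^t)$, and is otherwise at most $2|G_i(y^t)|$. Consequently

$$\frac1T\sum_{t,i}b_i\sigma_i^tv_i^t\ge W-2E-2hLR^2. \tag{8}$$

Continue the sequence by $x^t=\sum_jp_jx^{t-j}\in X$ for $t>T$. For each $i$, Lemma 1 applies to $u_t=(x_i^t-x_i^0)/(hb_i)$ and produces numbers $e_i^t$. Both $G$ and the normal cone are monotone, and $q$ is symmetric and nonnegative. Therefore

$$0\le\frac12\sum_{s,t=1}^Tq_{t-s}\langle v^t-v^s,x^t-x^s\rangle=\sum_{s,t=1}^Tq_{t-s}\langle v^t,x^t-x^s\rangle=h\sum_{t,i}b_iv_i^t\,(e_i^t-B_0\sigma_i^t).$$

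By the Cauchy–Schwarz inequality and Lemma 1,

$$\frac{B_0}T\sum_{t,i}b_i\sigma_i^tv_i^t\le\frac W2+\frac1T\sum_{t,i}|v_i^t|\,b_i\big(|e_i^t|-\tfrac12\big)_+\le\frac W2+2h^2R\,(M+hLR).$$

Together with (8) and $3/4\le B_0\le1$, this gives

$$W/4\le2E+2hLR^2+2h^2R(M+hLR),$$

which implies the claim. □

**THEOREM 2** *Let $F$ be monotone and $L$-Lipschitz on a box $X\subset\Re^n$ of diameter $R$, with $\|F\|\le M$ on $X$. After its $2^{128k^2+390k+3}$ sign evaluations, Algorithm 1 satisfies*

$$\max_{z\in X}\langle F(z),\bar x-z\rangle\le\frac1T\sum_{t=1}^T\operatorname{gap}_F(x^t)\le2^{4-k}R\,(LR+M).$$

*Thus, for $0<\varepsilon\le1/2$, the accuracy $\varepsilon R(LR+M)$ costs at most $2^{C\log^2(1/\varepsilon)}$ evaluations.*

**Proof:** The first inequality follows from monotonicity. The second is Lemma 2 with $G=F$, for which $E=0$. □

Two further properties of Algorithm 1 are needed to obtain a linear rate.

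**LEMMA 3** *The following statements hold for Algorithm 1.*

1. *Let $F$ satisfy (2) on $X$ with $\mu>0$ and $L/\mu\le\kappa$, and let $z$ solve the problem on $X$. Then the root mean squares over $t=1,\dots,T$ of $\|x^t-z\|$ and of $\|y^t-z\|$ are at most $8\sqrt{\kappa h}\,R$.*
2. *If $s_i^t=1$ for at least $15T/16$ indices $t$, then $\bar x_i\le l_i+b_i/4$. If $s_i^t=-1$ for at least $15T/16$ indices, then $\bar x_i\ge l_i+3b_i/4$.*

**Proof:** For the first statement, let

$$\Delta^t:=F(y^t)-F(z),\qquad \rho_i:=\Big(\frac1T\sum_t(\Delta_i^t)^2\Big)^{1/2}.$$

Then $\|\rho\|\le LR$. Let $g_i$ be the projection of $F_i(z)$ onto $[-\rho_i/h,\rho_i/h]$, and put $G:=F-F(z)+g$. Each $g_i$ is a nonnegative multiple of $F_i(z)$, so $z$ also solves the problem for $G$. Moreover, $\|G\|\le2LR/h$ on $X$.

Suppose that $s_i^t\ne\operatorname{sign}G_i(y^t)$. Then $g_i\ne F_i(z)$, and by symmetry we may assume $F_i(z)>g_i=\rho_i/h$. The signs can then differ only if $G_i(y^t)=\Delta_i^t+g_i\le0$. If $\rho_i=0$, then $G_i(y^t)=0$. Otherwise

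$$|G_i(y^t)|\le|\Delta_i^t|\le h(\Delta_i^t)^2/\rho_i .$$

It follows that $E\le h\sum_ib_i\rho_i\le hLR^2$. By strong monotonicity and Lemma 2,

$$\frac\mu T\sum_t\|x^t-z\|^2\le\frac1T\sum_t\langle G(x^t),x^t-z\rangle\le40hLR^2 .$$

Since $\|y^t-x^t\|\le hR$ and $\sqrt{40\kappa h}+h\le8\sqrt{\kappa h}$, the first statement follows.

For the second statement, it is enough to treat the case $s_i^t=1$. Put $\zeta_t:=(x_i^t-l_i)/b_i\in[0,1]$. The update gives

$$\zeta_t\le(1-h)\sum_jp_j\zeta_{t-j}+2h\cdot\mathbf 1\{s_i^t\ne1\}.$$

We sum over $t$, bounding the weight of the initial point by (3):

$$h\sum_{t=1}^T\zeta_t\le\sum_{t=1}^Tt^{-2\beta}+\frac{hT}8\le2T\Big(\frac h8\Big)^2+\frac{hT}8\le\frac{hT}4 .\qquad\square$$

Suppose that $x^*$ is known to lie within distance $r$ of a point $a$. A box containing all the candidates can have diameter $2r\sqrt n$, which would make the cost superpolynomial in $n$. We use much smaller boxes instead, and widen them in the coordinates that move.

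**ALGORITHM 2** *Let $\kappa\ge1$, $a^0\ge0$ and $r_0>0$ be given. Set*

$$\vartheta=\frac1{48\kappa^2},\qquad K=\Big\lceil\frac{\ln4n}{\vartheta}\Big\rceil,\qquad k=\lceil30+7\log_2\kappa\rceil .$$

*Given $a=a^j$, put $r=2^{-j}r_0$ and $w_i=r/\sqrt n$ for all $i$. Then perform $K$ rounds of the following two steps.*

1. *Run Algorithm 1 from $a$ on the box $\{x\ge0:|x_i-a_i|\le w_i\text{ for all }i\}$, obtaining $\bar x$.*
2. *Replace each $w_i^2$ by $(1-\vartheta)w_i^2+16(\bar x_i-a_i)^2$.*

*Let $a^{j+1}$ be the average of the $K$ points $\bar x$.*

The method evaluates $F$ only at feasible points, and the update of coordinate $i$ uses only the signs of $F_i$. Its iterates do not change if each $F_i$ is multiplied by an arbitrary positive function of $x$, even a discontinuous one. The following theorem therefore also gives convergence for every map that has the sign pattern of a strongly monotone Lipschitz map.

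**THEOREM 3** *Let $F$ satisfy (2) on $\Re^n_+$ with $\mu>0$ and $L/\mu\le\kappa$, and let $\|a^0-x^*\|\le r_0$. Then the iterates of Algorithm 2 satisfy*

$$\|a^j-x^*\|\le2^{-j}r_0\qquad\text{for all }j,$$

*and each iteration uses at most $(2\kappa)^{C\log2\kappa}\log2n$ sign evaluations.*

**Proof:** An iteration uses $KT$ evaluations, which gives the count. By induction, assume that $u:=x^*-a$ satisfies $\|u\|\le r$. We must show that $\|a^{j+1}-x^*\|\le r/2$.

Consider one round. Let $z$ solve the problem on the current box, and let

$$J:=\{i:F_i(z)(z_i-x_i^*)>0\}.$$

If $i\in J$ and $F_i(z)>0$, then $z_i$ is at its lower bound and $z_i>x_i^*\ge0$, so $z_i=a_i-w_i$. If $i\in J$ and $F_i(z)<0$, then $z_i=a_i+w_i<x_i^*$. In both cases,

$$w_i<|u_i|\quad\text{and}\quad|z_i-x_i^*|\le|u_i|\qquad(i\in J). \tag{9}$$

Because $F_i(x^*)(z_i-x_i^*)\ge0$ for every $i$, we have

$$\big(F_i(z)-F_i(x^*)\big)(z_i-x_i^*)\le F_i(z)(z_i-x_i^*). \tag{10}$$

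The right side is nonpositive for $i\notin J$, and so

$$\mu\|z-x^*\|^2\le\sum_{i\in J}\big(F_i(z)-F_i(x^*)\big)(z_i-x_i^*). \tag{11}$$

In particular, (9) and (11) give $\|z-x^*\|\le\kappa r$.

We claim that $\|w\|^2\le144\kappa^2r^2/\vartheta$ in every round. This holds initially. If it holds in a given round, then $R\le2\|w\|\le168\kappa^2r$. Since $h\le2^{-30}\kappa^{-7}$, the bound in the first part of Lemma 3 is at most

$$\eta:=\frac r{20\kappa}.$$

Hence $\|\bar x-z\|\le\eta$ and $\|\bar x-a\|\le\eta+\kappa r+r\le3\kappa r$. The update of $w$ therefore preserves the claim.

Now split $J$ into

$$J_1:=\{i\in J:|\bar x_i-a_i|\ge w_i/2\},\qquad J_2:=J\setminus J_1 .$$

For $i\in J_2$ we have $|\bar x_i-z_i|>w_i/2\ge b_i/4$. By the second part of Lemma 3, $s_i^t\ne\operatorname{sign}F_i(z)$ for more than $T/16$ indices $t$. For each such index, $|F_i(y^t)-F_i(z)|\ge|F_i(z)|$. Therefore

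$$\|F_{J_2}(z)\|^2\le\frac{16}T\sum_t\|F(y^t)-F(z)\|^2\le16L^2\eta^2 .$$

In (11), we estimate the terms from $J_1$ by (9) and the terms from $J_2$ by (10). This yields

$$\mu\|z-x^*\|^2\le L\|z-x^*\|\big(\|u_{J_1}\|+4\eta\big),$$

and hence

$$\|\bar x-x^*\|\le\kappa\|u_{J_1}\|+5\kappa\eta=\kappa\|u_{J_1}\|+r/4. \tag{12}$$

It remains to show that $\|u_{J_1}\|$ is small on average over the rounds. Consider the potential

$$\Phi(w):=\sum_iu_i^2\,\ln\max\{1,\,4u_i^2/w_i^2\}\ge0 .$$

Initially $\Phi\le r^2\ln4n$. For $i\in J_1$, the update multiplies $w_i^2$ by at least $4$. By (9), the $i$th term of $\Phi$ then falls by at least $u_i^2\ln4\ge u_i^2$. Any other term rises by at most $-u_i^2\ln(1-\vartheta)\le2\vartheta u_i^2$.

The average of $\|u_{J_1}\|^2$ over the $K$ rounds is consequently at most

$$2\vartheta r^2+\frac{r^2\ln4n}K\le3\vartheta r^2=\frac{r^2}{16\kappa^2}.$$

Averaging (12) gives $\|a^{j+1}-x^*\|\le r/2$. □

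## 3. A Lower Bound

With exact values, cutting-plane methods make the dependence on $\kappa$ logarithmic, at the price of a polynomial in $n$. We show that this exchange is impossible with signs, and even with $d$ significant bits of every component.

Call $\tilde F$ a *$d$-bit approximation* of $F$, where $d\ge1$, if

$$|\tilde F_i(x)-F_i(x)|\le2^{-d}|F_i(x)|\qquad\text{for all }i\text{ and }x.$$

Such an approximation has the same signs as $F$.

In our examples, the components of $F(x)$ are the values of a polynomial at $n$ nodes. The next lemma perturbs the coefficients of that polynomial slightly. After the perturbation, everything beyond the first coefficient that is not small affects only a factor close to one.

Let $n\ge2$ and let $c>0$ be a sufficiently small absolute constant. Put

$$\delta=c\,8^{-n},\qquad\tau=\delta^{2n},\qquad A=2^d\tau^{-4},\qquad\pi_1(t)=1,\qquad\pi_{j+1}(t)=A^{-j}t\,\pi_j(t).$$

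For a smooth function $f$ on the ball $\mathcal B=\{g\in\Re^n:\|g\|\le n+3\}$, write

$$[f]:=\sup_{\mathcal B}\|f\|+\sup_{\mathcal B}\|\nabla f\| .$$

This norm is submultiplicative.

**LEMMA 4** *There are polynomials $P_j(t;g)$ in $t$, for $j=1,\dots,n$, where $P_j$ has degree less than $j$ and depends smoothly on $g_1,\dots,g_j$ only, with the following properties.*

1. *The vector $\Gamma(g)$ of coefficients of $P_n$ in the basis $\pi_1,\dots,\pi_n$ satisfies $[\Gamma-\mathrm{id}]\le\tau/16$.*
2. *If $g\in\mathcal B$ and $|g_m|\ge\tau$, then $|P_m(t;g)-P_n(t;g)|\le2^{-d}|P_n(t;g)|$ for $0\le t\le1$.*

**Proof:** Choose a smooth function $\psi$ with $\psi(s)=1/s$ for $|s|\ge\tau$, and with $|\psi|\le C/\tau$ and $|\psi'|\le C/\tau^2$. Define

$$P_0=0,\qquad D_1=1,\qquad P_j=P_{j-1}+g_jD_j,\qquad D_{j+1}=A^{-j}t\,\big(D_j+\psi(g_j)P_{j-1}\big).$$

Identify polynomials with their coefficient vectors in the basis $\pi_i$, and put $E_j:=D_j-\pi_j$. Then $E_1=0$ and

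$$E_{j+1}=A^{-j}t\,\big(E_j+\psi(g_j)P_{j-1}\big).$$

By induction, the polynomial in parentheses lies in the span of $\pi_1,\dots,\pi_{j-1}$. Multiplication by $A^{-j}t$ sends $\pi_i$ to $A^{i-j}\pi_{i+1}$, so it has norm at most $1/A$ on that span.

If $[E_i]\le1$ for $i\le j$, then $[P_{j-1}]\le2n(n+4)$, and therefore

$$[E_{j+1}]\le Cn^2\tau^{-2}/A\le Cn^2\tau^2\le1 .$$

Since $P_n=\sum_jg_j(\pi_j+E_j)$, we get $[\Gamma-\mathrm{id}]\le Cn^4\tau^2\le\tau/16$.

Now suppose that $|g_m|\ge\tau$. Then $D_{m+1}=A^{-m}tP_m/g_m$. Hence $P_j=U_jP_m$ for $j\ge m$ and $D_j=Y_jP_m$ for $j>m$, where $U_m=1$, $Y_{m+1}=A^{-m}t/g_m$, and for $j>m$

$$U_j=U_{j-1}+g_jY_j,\qquad Y_{j+1}=A^{-j}t\,\big(Y_j+\psi(g_j)U_{j-1}\big).$$

On $[0,1]$, induction gives

$$|Y_j|\le\frac{1+2\sup|\psi|}A\le1,\qquad|U_j-1|\le n(n+3)\,\frac{1+2\sup|\psi|}A\le2^{-d-1}.$$

Thus $|1/U_n-1|\le2^{-d}$, which proves the second property. □

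We apply this to a triangular system, of which an evaluation will reveal only the equations up to the first violated one. Each additional unknown then doubles the work. Exponential lower bounds for fixed-point problems go back to [7], where the maps are not monotone and exact values are allowed.

**THEOREM 4** *For all integers $n\ge2$ and $d\ge1$ there are a point $x^0\ge0$, numbers $r>0$ and $\kappa$ with $\log\kappa\le Cn^2(n^2+d)$, and a random pair $(F,\tilde F)$ with the following properties.*

1. *The map $F$ is infinitely differentiable and satisfies (2) on $\Re^n$ with $\mu>0$ and $L/\mu\le\kappa$. The solution of NCP($F$) satisfies $\|x^0-x^*\|\le r$, and $\tilde F$ is a $d$-bit approximation of $F$.*
2. *Every deterministic or randomized method that evaluates $\tilde F$ at no more than $2^n-2$ points returns, with probability at least $1/2$, a point $x$ with $\|x-x^*\|>r/\kappa$.*

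**Proof:** *The triangular system.* Put $\ell_j=\delta^{2(n+1-j)}$ for $1\le j\le n+1$, so that $\ell_1=\tau$. Fix a smooth function $\varphi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{m\in\mathbb Z}\varphi(s-m)=1$. For $1\le j\le n$ and $y\in\Re^{n-j}$, let

$$f_j(y):=\delta\ell_{j+1}\sum_{m\in\mathbb Z^{n-j}}\xi_{j,m}\prod_i\varphi\big(16y_i/\ell_{j+1}-m_i\big),$$

where the $\xi_{j,m}$ are independent and uniform on $[-1,1]$. In particular, $f_n$ is a random constant. We have $|f_j|\le\delta$, and the partial derivatives of $f_j$ are bounded by $C\delta$. Hence $f_j$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

For $0\le j\le n$, choose smooth functions $\omega_j:\Re^n\to[0,1]$ with $\|\nabla\omega_j\|\le C$, equal to $1$ for $\|z\|\le n+1-j$ and to $0$ for $\|z\|\ge n+2-j$. Writing $z_{>j}=(z_{j+1},\dots,z_n)$, define

$$G_j(z):=z_j-\omega_j(z)f_j(z_{>j}),\qquad\hat G(z):=G(z)+\omega_0(z)\big(\Gamma(G(z))-G(z)\big).$$

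For small $c$ we have $\|G(z)-z\|\le1/8$ and $\|\nabla G-I\|\le1/8$. In particular, $G(z)\in\mathcal B$ on the support of $\omega_0$. Lemma 4 then gives

$$\|\hat G(z)-G(z)\|\le\tau/16,\qquad\|\nabla\hat G-I\|\le1/2 .$$

So $\hat G$ has a unique zero $z^*$, and it satisfies $\|z^*\|\le1/4$ and $\|G(z^*)\|\le\tau/16$.

*The complementarity problem.* Let $V$ be the matrix with entries $V_{ij}=\pi_j(i/n)$. Set

$$r=\|V^{-1}\|,\qquad\kappa=3r^2\|V\|^2,\qquad x^0=(r,\dots,r),$$

$$z=V^\top(x-x^0),\qquad F(x)=V\hat G(z).$$

Then (2) holds with $\mu=1/(2r^2)$ and $L=\frac32\|V\|^2$. The zero of $F$ lies within distance $r/4$ of $x^0$. It is therefore positive and equals $x^*$.

The matrix $V$ is a Vandermonde matrix with its columns scaled by factors in $[A^{-n^2},1]$. Thus $\|V\|\le n$, and Lagrange's interpolation formula gives $r\le\sqrt n\,(2n)^nA^{n^2}$. This proves the bound on $\log\kappa$. Comparing the norms of the first two columns shows also that $r\|V\|\ge A$.

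If $\|z\|\ge n+1$, put $\tilde F(x)=F(x)$. There $G(z)=z$, so this value is not random. If $\|z\|<n+1$, then $F_i(x)=P_n(i/n;G(z))$. In that case let $m$ be the first index with $|G_m(z)|\ge\tau$, or $m=n$ if there is none, and put

$$\tilde F_i(x)=P_m(i/n;G(z)).$$

By Lemma 4, $\tilde F$ is a $d$-bit approximation of $F$. This proves the first property.

*What an evaluation reveals.* By conditioning on its random choices, we may assume that the method is deterministic. We count its output as a last query, so there are fewer than $2^n$ queries. We describe them in the variable $z$.

For $1\le j\le n+1$, say that $z$ *reaches level $j$* if

$$\|z\|<n+2-j\qquad\text{and}\qquad|G_i(z)|<\tau\ \text{ for all }i<j .$$

A query that reaches level $j+1$ also reaches level $j$, and it satisfies

$$|z_j-f_j(z_{>j})|<\tau\le\ell_j. \tag{13}$$

For each query, reveal in turn the numbers $f_j(z_{>j})$ for the levels $j\le n$ that it reaches. Whether the next level is reached is determined by the numbers already revealed. These numbers also determine $\tilde F(x)$: if a level $j\le m$ is not reached, then $\omega_j(z)=0$ and $G_j(z)=z_j$.

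Call a query that reaches level $j\le n$ *fresh* at that level if its tail $z_{>j}$ is at $\|\cdot\|_\infty$-distance at least $\ell_{j+1}/8$ from the tails of all earlier queries reaching level $j$. For a fresh query, the coefficients $\xi_{j,\cdot}$ that enter $f_j(z_{>j})$ have entered no previously revealed number. At most $2^n$ of them enter, so one has weight at least $2^{-n}\delta\ell_{j+1}$. Conditionally on the past, the event

$$|z_j-f_j(z_{>j})|\le4\ell_j \tag{14}$$

therefore has probability at most $4\cdot2^n\delta$.

A union bound over queries and levels gives $4n4^n\delta\le1/2$. So, with probability at least $1/2$, inequality (14) fails whenever a query is fresh at level $j$. We work on this event from now on.

*Doubling.* Suppose that the output satisfies $\|x-x^*\|\le r/\kappa$. Then

$$\|z-z^*\|\le r\|V\|/\kappa\le1/A\le\tau/2 .$$

Hence $\|z\|<1$ and $\|G(z)\|<\tau$, so the output reaches level $n+1$.

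Let $N_j$ be the largest number of queries reaching level $j$ whose subvectors $(z_j,\dots,z_n)$ are pairwise at least $\ell_j$ apart in $\|\cdot\|_\infty$. We have $N_{n+1}=1$, and we claim that $N_j\ge2N_{j+1}$.

Take a query $z$ reaching level $j+1$. Let $z'$ be the earliest query that reaches level $j$ and satisfies $\|z'_{>j}-z_{>j}\|_\infty<\ell_j$. It exists because $z$ itself qualifies. We assign a partner to $z$ as follows.

*Case 1: $z'$ is fresh at level $j$.* By (13), the failure of (14) for $z'$, and the Lipschitz property of $f_j$, we have $|z'_j-z_j|\ge2\ell_j$. The partner is $z'$.

*Case 2: $z'$ is not fresh at level $j$.* Some earlier query $z''$ reaching level $j$ satisfies $\|z''_{>j}-z'_{>j}\|_\infty<\ell_{j+1}/8$. By the choice of $z'$, we have $\|z''_{>j}-z_{>j}\|_\infty\ge\ell_j$. The partner is $z''$.

In both cases, $z$ and its partner reach level $j$ and are at least $\ell_j$ apart in the coordinates $j,\dots,n$. Their tails differ by at most $\ell_{j+1}/8+\ell_j\le\ell_{j+1}/4$.

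Apply this to $N_{j+1}$ queries reaching level $j+1$ whose tails are pairwise at least $\ell_{j+1}$ apart. Members of different pairs then have tails at least $\ell_{j+1}/2\ge\ell_j$ apart, which proves the claim. It follows that $N_1\ge2^n$, although there are fewer than $2^n$ queries. This contradiction proves the second property. □

The problems in Theorem 4 are easy when exact values are available. Since $F(x^*)=0$, the half-space $\{y:\langle F(x),y-x\rangle\le0\}$ contains the ball of radius $\|x-x^*\|/\kappa$ about $x^*$. The ellipsoid method therefore visits a point within $r/\kappa^2$ of $x^*$ in $O(n^2\log\kappa)$ steps. The visited point with the smallest $\|F\|$ is then within $r/\kappa$ of $x^*$. For fixed $d$, this takes $O(n^6)$ exact evaluations, against about $2^n$ approximate ones.

## 4. Concluding Remarks

Strongly monotone Lipschitz complementarity problems can be solved at a global linear rate from signs alone, given bounds on the condition number and the initial error. The number of evaluations per digit is quasi-polynomial in the condition number and logarithmic in the dimension. Magnitudes are nevertheless essential for a cost that is polynomial in both $n$ and $\log\kappa$.

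These are results about the number of evaluations. The constants are very large, Algorithm 1 stores all of its iterates, and we make no claim of practical efficiency.

We have not determined the optimal dependence on $\kappa$. The examples of Section 3 have exponentially large condition numbers, so they do not exclude a sign method whose cost is polynomial in $\kappa$. Whether one exists is an open question.
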